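# WHEN NLMS CONVERGES FASTER THAN LMS: SHARP COMPARISONS FOR INDEPENDENT COLORED INPUT VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compare the mean-square convergence rates of LMS and NLMS in noise-free identification with independent, identically distributed (iid) real input vectors of dimension $N$. Four results are proved.

(i) For zero-mean Gaussian input of any nonsingular covariance, NLMS with a matched gain is faster than LMS by a factor of at least $(N+2)/N$. Equality holds only for white input.

(ii) For independent zero-mean elements with a common kurtosis and arbitrary powers, optimally tuned NLMS is never slower than optimally tuned LMS.

(iii) For linear mixtures of iid zero-mean sources, this ordering holds for all mixing matrices, up to a factor tending to one as $N\to\infty$, if and only if the source kurtosis is at most 3.

(iv) For general inputs with finite fourth moments, LMS can be faster by an unbounded factor. Its rate is nevertheless at most $(3/4+o(1))(\delta/4)^{2/3}$ as the best NLMS rate $\delta$ tends to zero. The exponent and the constant are sharp.

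## INTRODUCTION

Hsia [1] analyzed the least mean square (LMS) and normalized LMS (NLMS) algorithms for input vectors with iid elements of variance $\sigma^2$ and kurtosis $\gamma$. He obtained the optimum convergence ratios $1-1/(N+\gamma-1)$ and $1-1/N$, and concluded that NLMS is the faster algorithm. His NLMS calculation replaces the expectation of a ratio by a ratio of expectations. This step is exact for symmetrically distributed elements when the input vector is never zero.

Both formulas concern white input, for which the mean square error decays by a scalar recursion. What becomes of Hsia's ordering, and of his factor $(N+\gamma-1)/N$, when the input is colored? The NLMS gain $\alpha=1$ makes the largest possible reduction of the error at each step, but this does not settle the question. A step also changes the direction of the error, and hence the effect of later steps.

Second-moment analyses are available for LMS [2] and NLMS [3-5] with Gaussian inputs, and Slock [6] compared the algorithms in a simplified input model. Ali, Moinuddin and Al-Naffouri [7] compared their input moment matrices to explain why NLMS is less sensitive to eigenvalue spread. Dürre, Tyler and Vogel [8] proved that normalization brings the covariance eigenvalues of an elliptical distribution closer together. That result controls the mean error, whereas the mean-square rate also involves fourth moments. Wang et al. [9] proved optimality of NLMS under a commutativity condition, among gains below $2/\|x_k\|^2$. A fixed LMS gain exceeds this limit with positive probability whenever the input is unbounded.

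To our knowledge, no earlier result orders the exact optimum rates for all Gaussian covariances, or shows where the ordering fails. We do both by comparing each algorithm with one explicit time constant that depends only on the input covariance.

## ERROR EQUATION AND CONVERGENCE RATE

Let $x_k$ be independent copies of a random vector $x\in\mathbb R^N$, with $N\ge2$ and $E\|x\|^4<\infty$. Assume that $R=E[xx^T]$ is positive definite, and put $\tau=\operatorname{tr}R$. Both algorithms are invariant under orthogonal changes of coordinates, so we take $R=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$.

Write $u=x/\|x\|$, with $u=0$ if $x=0$. In the noise-free model of [1], the weight error obeys

$$\varepsilon_{k+1}=(I-a_ku_ku_k^T)\varepsilon_k, \tag{1}$$

where $a_k=\mu\|x_k\|^2$ for LMS and $a_k=\alpha$ for NLMS. Define the convergence ratio $g$ and the convergence rate $\delta$ by

$$g=\lim_{k\to\infty}\Big(\max_{\|\varepsilon_0\|=1}E\|\varepsilon_k\|^2\Big)^{1/k},\qquad \delta=1-g. \tag{2}$$

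The rates of the two algorithms are denoted by $\delta_L(\mu)$ and $\delta_N(\alpha)$. Their suprema over $\mu>0$ and $0<\alpha<2$ are $\delta_L^*$ and $\delta_N^*$.

Matrices carry the Frobenius norm and inner product. The following operator description is standard; see [10] for LMS.

**Lemma 1**

The rate is the minimum, over symmetric $P$ with $\|P\|=1$, of

$$D(P)=E\big[2a\|Pu\|^2-a^2(u^TPu)^2\big]. \tag{3}$$

Some minimizer is positive semidefinite. If the distribution of $x$ is invariant under sign changes of its elements, some minimizer is diagonal.

*Proof:* The operator $T(P)=E[(I-auu^T)P(I-auu^T)]$ is self-adjoint and preserves positive semidefiniteness. Also $D(P)=\langle P,P-T(P)\rangle$.

Splitting $P$ into its positive and negative parts gives $|\langle P,T(P)\rangle|\le\langle|P|,T(|P|)\rangle$. Hence the operator norm $\rho$ of $T$ is its largest eigenvalue, and it has a positive semidefinite eigenvector $P$.

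Now $E\|\varepsilon_k\|^2=\varepsilon_0^TT^k(I)\varepsilon_0$. The largest eigenvalue of $T^k(I)$ lies between $\langle P,T^k(I)\rangle/\operatorname{tr}P=\rho^k$ and $\sqrt N\rho^k$. Thus $g=\rho$.

Under sign invariance, averaging $P$ over sign changes shows that its diagonal part is also an eigenvector. This part is nonzero because $\operatorname{tr}P>0$. ∎

## BOUNDS ON THE TWO RATES

For $0<\alpha<2$ put

$$s=\frac1{2\alpha},\qquad s'=\frac1{2(2-\alpha)},\qquad h=s+s'=\frac1{\alpha(2-\alpha)}.$$

Define the reference time constant

$$t(\alpha)=\max_{\|p\|=1}\Big[s\tau\sum_i\frac{p_i^2}{\lambda_i}+s'\Big(\sum_ip_i\Big)^2\Big]. \tag{4}$$

Inverting the matrix of this quadratic form by the matrix inversion lemma gives

$$\frac1{t(\alpha)}=\min_{\|p\|=1}\Big[\frac{2\alpha}{\tau}\sum_i\lambda_ip_i^2-\frac{\alpha^2}{\tau^2}\Big(\sum_i\lambda_ip_i\Big)^2\Big]. \tag{5}$$

Test (4) with a constant vector, and then with a vector having two equal nonzero entries. This gives

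$$t\ge Nh,\qquad t\ge\frac{2s\tau}{\lambda_i+\lambda_j}+2s'\quad(i\ne j). \tag{6}$$

The first inequality is strict unless all the $\lambda_i$ are equal.

Since $\tau\sum p_i^2/\lambda_i\ge(\sum p_i)^2$, the function $t$ is nonincreasing on $(0,1]$. It tends to infinity as $\alpha\to2$. Therefore its minimum $t^*$ is attained at some $\alpha_0\in[1,2)$.

**Lemma 2**

Suppose that, for some $K\ge1$, $E(x^TPx)^2\ge K(\operatorname{tr}RP)^2$ for all diagonal $P$. Put $\alpha=K\mu\tau$. If $\delta_L(\mu)>0$, then $\alpha<2$ and

$$\delta_L(\mu)\le\frac1{K\,t(\alpha)}. \tag{7}$$

In particular, $\delta_L^*\le1/(Kt^*)$. If $\operatorname{Var}(x^TPx)\ge c\sum\lambda_i^2p_i^2$ for all $P=\operatorname{diag}(p)$, with $c\ge0$, then one may take $K=1+c/N$.

*Proof:* For diagonal $P$,

$$D(P)\le2\mu\sum\lambda_ip_i^2-K\mu^2\Big(\sum\lambda_ip_i\Big)^2.$$

The right side is $1/K$ times the bracket in (5). The choice $P=I$ shows that $\alpha<2$, and minimization gives (7). The last assertion follows from $\sum\lambda_i^2p_i^2\ge(\sum\lambda_ip_i)^2/N$. ∎

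The next lemma is the main tool. It is a dual bound in the manner of Thomson's principle for electrical networks, and it removes the denominators from the NLMS moments.

**Lemma 3**

Let $P$ be a unit-norm minimizer of (3) for NLMS, and let $Q$ be the symmetric solution of $QR+RQ=2P$. Let $v$ be a random scalar multiple of $x$ with $E[vv^T]=R$ and $E\|v\|^4<\infty$. Then $\delta_N(\alpha)>0$ and

$$\frac1{\delta_N(\alpha)}\le s\,E\big[\|Qv\|^2\|v\|^2\big]+s'\,E(v^TQv)^2. \tag{8}$$

*Proof:* The matrix $H=2\alpha I-\alpha^2uu^T$ is positive definite, with $H^{-1}=sI+s'uu^T$. By (3), $\delta_N(\alpha)=E[(Pu)^TH(Pu)]$.

Put $y=\|v\|^2Qu$. Since $vv^T=\|v\|^2uu^T$,

$$1=\|P\|^2=\operatorname{tr}(PQR)=E[(Pu)^Ty].$$

The Cauchy–Schwarz inequality gives $1\le\delta_N(\alpha)\,E[y^TH^{-1}y]$. The last expectation is the right side of (8). ∎

## MATCHED GAINS FOR SYMMETRIC INPUTS

We first consider a class that contains every nonsingular zero-mean Gaussian distribution. It also contains the centered elliptical distributions with finite fourth moments and no mass at zero.

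**Theorem 1**

Let $x(i)=\sqrt{\lambda_i}\,z(i)$, where $z\ne0$ almost surely and the distribution of $z$ is invariant under permutations and sign changes of its elements. Put $K=E\|z\|^4/N^2$.

(i) For every $\mu$ with $\delta_L(\mu)>0$, the gain $\alpha=K\mu\tau$ lies in $(0,2)$, and

$$\delta_N(\alpha)\ge K\,\delta_L(\mu). \tag{9}$$

Consequently $\delta_N^*\ge K\delta_L^*$.

(ii) Both inequalities are equalities if all the $\lambda_i$ are equal. Both are strict if the $\lambda_i$ are not all equal and $|z(1)|\ne|z(2)|$ with positive probability.

*Proof:* For diagonal $P$, the average of $x^TPx=\sum\lambda_ip_iz(i)^2$ over permutations of the elements of $z$ is $(\operatorname{tr}RP)\|z\|^2/N$. By Jensen's inequality, Lemma 2 applies with the stated $K$.

For NLMS, put $\hat z=\sqrt N z/\|z\|$ and $v=R^{1/2}\hat z$. Symmetry gives $E[\hat z\hat z^T]=I$, so $E[vv^T]=R$.

Let $b=E[\hat z(1)^2\hat z(2)^2]$. Because $\|\hat z\|^2=N$,

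$$E\,\hat z(i)^4=b+N(1-b),\qquad N(1-b)=\tfrac12E\big(\hat z(1)^2-\hat z(2)^2\big)^2.$$

Thus $0\le b\le1$, and $b<1$ under the last hypothesis in (ii).

By Lemma 1 we may take the minimizer $P=\operatorname{diag}(p)$, with $\|p\|=1$. Then $Q=\operatorname{diag}(p_i/\lambda_i)$, and

$$E\big[\|Qv\|^2\|v\|^2\big]=b\tau\sum_i\frac{p_i^2}{\lambda_i}+N(1-b),$$

$$E(v^TQv)^2=b\Big(\sum_ip_i\Big)^2+N(1-b).$$

Lemma 3, (4) and (6) now yield

$$\frac1{\delta_N(\alpha)}\le b\,t(\alpha)+(1-b)Nh\le t(\alpha). \tag{10}$$

Together with (7), this proves (i).

If $b<1$ and the $\lambda_i$ are not all equal, the second inequality in (10) is strict. This makes (9) strict, and also gives $\delta_N^*\ge\delta_N(\alpha_0)>1/t^*\ge K\delta_L^*$.

If the $\lambda_i$ are equal, symmetry makes $T(I)$ a multiple of $I$ for both algorithms. Taking traces gives $\delta_N(\alpha)=\alpha(2-\alpha)/N$ and $\delta_L(\mu)=\alpha(2-\alpha)/(KN)$. ∎

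*Remark:* For iid symmetric $z(i)$, we have $K=(N+\gamma-1)/N$. The matching rule becomes

$$\alpha=\mu(N+\gamma-1)\sigma^2,\qquad\sigma^2=\tau/N.$$

This rule sends Hsia's white-input optimum $\mu^*=1/((N+\gamma-1)\sigma^2)$ to $\alpha=1$. Theorem 1 shows that his factor is the *smallest* advantage of NLMS over all choices of the powers $\lambda_i$. For Gaussian input the factor is $(N+2)/N$, and every non-white covariance makes the advantage strictly larger.

*Remark:* Lemma 2 with $K=1$ applies to every input with the same $R$. Importance sampling with compensating weights preserves $R$ [10]. By (10), NLMS on the inputs of Theorem 1, with $\alpha=\mu\tau$, is therefore at least as fast as every such resampled LMS algorithm with finite fourth moments. This includes the Kaczmarz method with squared-norm sampling [11].

## OPTIMUM RATES FOR INDEPENDENT AND MIXED SOURCES

We now drop the symmetry assumption. Let

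$$x=Az, \tag{11}$$

where $A$ is an $N\times M$ matrix of rank $N$ with columns $A_j$. The sources $z(j)$ are independent, with mean zero, variance one and common fourth moment $\gamma$. For symmetric $X$ and $Y$, expansion gives

$$E[(x^TXx)(x^TYx)]=\operatorname{tr}(RX)\operatorname{tr}(RY)+2\operatorname{tr}(RXRY)+(\gamma-3)\sum_j(A_j^TXA_j)(A_j^TYA_j). \tag{12}$$

Since $\sum_j(A_j^TPA_j)^2\le\|A^TPA\|^2=\operatorname{tr}(RPRP)$, it follows that

$$\min(\gamma-1,2)\operatorname{tr}(RPRP)\le\operatorname{Var}(x^TPx)\le\max(\gamma-1,2)\operatorname{tr}(RPRP). \tag{13}$$

Apply Lemma 3 with $v=x$ and $\alpha=\alpha_0$. Then $t=t^*$ and $s\le s'$. By (12),

$$\frac1{\delta_N(\alpha_0)}\le B+2(sJ'+s'J)+(\gamma-3)\Big[s\sum_j\|QA_j\|^2\|A_j\|^2+s'\sum_j(A_j^TQA_j)^2\Big], \tag{14}$$

where

$$B=s\tau\operatorname{tr}(RQ^2)+s'(\operatorname{tr}RQ)^2,\qquad J=\operatorname{tr}(QRQR),\qquad J'=\operatorname{tr}(Q^2R^2).$$

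Put $\omega=\sum_{i\ne j}P_{ij}^2$. Since $Q_{ij}=2P_{ij}/(\lambda_i+\lambda_j)$, we have

$$B=s\tau\sum_{i,j}\frac{2P_{ij}^2}{\lambda_i+\lambda_j}+s'(\operatorname{tr}P)^2,\qquad J=\sum_{i,j}\frac{4\lambda_i\lambda_j}{(\lambda_i+\lambda_j)^2}P_{ij}^2.$$

Use (4) for the diagonal entries of $B$'s sum together with the trace term, and (6) for the other entries. Expanding $\|QR+RQ\|^2=4$ gives $J+J'=2$. Hence

$$B\le t^*-2s'\omega,\qquad 1-\omega\le J\le1,\qquad J'=2-J. \tag{15}$$

The first consequence covers Hsia's iid model, including skewed elements, and allows arbitrary powers.

**Theorem 2**

If the elements of $x$ are independent, with mean zero, arbitrary positive variances and a common kurtosis, then $\delta_N^*\ge\delta_L^*$.

*Proof:* Here $A=R^{1/2}$. The two sums in (14) equal $J'$ and $1-\omega$, respectively. By (15),

$$\begin{aligned}\frac1{\delta_N(\alpha_0)}&\le t^*-2s'\omega+s(\gamma-1)(1+\omega)+s'\big[2+(\gamma-3)(1-\omega)\big]\\&=t^*+(\gamma-1)\big[h+(s-s')\omega\big]\\&\le\Big(1+\frac{\gamma-1}N\Big)t^*.\end{aligned}$$

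The last step uses $s\le s'$ and (6).

For diagonal $P$, $\operatorname{Var}(x^TPx)=(\gamma-1)\sum\lambda_i^2p_i^2$. Lemma 2 therefore gives $1/\delta_L^*\ge(1+(\gamma-1)/N)t^*$. ∎

Thus scaling the sources never reverses the ordering. Mixing them can reverse it, and for long filters the Gaussian kurtosis is the exact threshold.

**Theorem 3**

Let $x$ be given by (11).

(i) If $\gamma\le3$, then for every $A$,

$$\delta_L^*\le\frac{N+2}{N+\gamma-1}\,\delta_N^*. \tag{16}$$

(ii) If $\gamma>3$ and $\theta=\max_j\|A_j\|^2/\tau$, then

$$\delta_L^*\le\big[1+(\gamma-3)(\theta+1/N)\big]\delta_N^*. \tag{17}$$

(iii) Let the sources be iid with any fixed distribution having $\gamma>3$. There is a constant $C>1$ such that, for every sufficiently large $N$, some invertible $N\times N$ matrix $A$ gives $\delta_L^*\ge C\delta_N^*$.

*Proof:* By (15), $B\le t^*$ and

$$sJ'+s'J=2s+(s'-s)J\le h\le t^*/N.$$

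For (i), the last term of (14) is nonpositive, so $1/\delta_N^*\le(1+2/N)t^*$. By (13), Lemma 2 applies with $c=\gamma-1$. This proves (16).

For (ii), the bracket in (14) is at most

$$\theta s\tau\operatorname{tr}(RQ^2)+s'J\le(\theta+1/N)t^*.$$

By (13), Lemma 2 applies with $c=2$. This proves (17).

For (iii), put $c=\gamma-1>2$ and fix $r$ with $0<r<1/(2c)$. Define

$$\xi=\frac{z(1)-z(2)}{\sqrt2},\qquad\zeta=\frac{z(1)+z(2)}{\sqrt2},$$

$$x(1)=\xi/N,\qquad x(2)=\sqrt r\,\zeta,\qquad x(i)=\frac{z(i)}{\sqrt{N-2}}\quad(3\le i\le N).$$

Then $R$ is diagonal, with $\lambda_1=N^{-2}$, $\lambda_2=r$ and $\lambda_i=1/(N-2)$ for $i\ge3$.

We first bound NLMS from above. Testing (3) with the projector on the first coordinate gives $\delta_N^*\le4E\,u(1)^2$. Let $S=\sum_{i\ge3}x(i)^2$. Then $S\to1$ almost surely. Since its terms are nonnegative, Chernoff's bound makes $\Pr(S<1/2)$ exponentially small in $N$. Also

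$$N^2E\,u(1)^2\le E\Big[\frac{\xi^2}{S+r\zeta^2};\,S\ge\tfrac12\Big]+N^2\Pr(S<\tfrac12).$$

Dominated convergence gives

$$\limsup_{N\to\infty}N^2\delta_N^*\le4F(r),\qquad F(r)=E\frac{\xi^2}{1+r\zeta^2}. \tag{18}$$

Since $E[\xi^2\zeta^2]=c/2$, we have $F(r)=1-cr/2+o(r)$ as $r\to0$.

We next bound LMS from below. Set

$$\nu=1+r+2cr^2,\qquad\mu=2/\nu,\qquad d=2\mu N^{-2}(1-1/N),$$

and let $\beta_i=2\mu\lambda_i-c\mu^2\lambda_i^2-d$. All the $\beta_i$ are positive for large $N$. By (13) and $2\lambda_i\lambda_j\le\lambda_i^2+\lambda_j^2$, every symmetric $P$ satisfies

$$D(P)-d\|P\|^2\ge\sum_{i,j}\frac{\beta_i+\beta_j}2P_{ij}^2-\mu^2\Big(\sum_i\lambda_iP_{ii}\Big)^2.$$

By Cauchy–Schwarz, the right side is nonnegative if $\sum_i\mu^2\lambda_i^2/\beta_i\le1$.

As $N\to\infty$, the first term of this sum tends to zero. The second tends to $r/(\nu-cr)$, and the remaining terms together tend to $1/\nu$. The total limit is less than one exactly when $2\nu>1+2cr$, which holds by the choice of $r$. Hence $\delta_L(\mu)\ge d$ for large $N$.

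Combining this with (18),

$$\liminf_{N\to\infty}\frac{\delta_L^*}{\delta_N^*}\ge\frac1{\nu F(r)}=1+\frac{\gamma-3}2\,r+o(r).$$

This exceeds one for small $r$. ∎

*Remark:* By (ii), a reversal that persists as $N\to\infty$ requires some source to carry a nonvanishing fraction of the total power. If $x$ is distributed as $N$ successive outputs of an FIR filter driven by iid sources, then $\theta\le1/N$. In that case (16) and (17) limit any advantage of LMS to a factor $1+O(1/N)$, for each fixed $\gamma$.

## LARGEST POSSIBLE ADVANTAGE OF LMS

We finally remove all structural assumptions on the distribution of $x$.

**Theorem 4**

(i) For every input with finite fourth moments and positive definite $R$, and every $1\le\alpha<2$,

$$\delta_L^*\le\frac{\delta_N(\alpha)}{\alpha(2-\alpha)}+\frac34\Big(\frac{\delta_N(\alpha)}{2\alpha}\Big)^{2/3}. \tag{19}$$

Consequently, with an absolute constant in the error term,

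$$\delta_L^*\le\frac34\Big(\frac{\delta_N^*}4\Big)^{2/3}\Big[1+O\big((\delta_N^*)^{1/6}\big)\Big]. \tag{20}$$

(ii) There are bounded zero-mean inputs with $N=2$ for which $\delta_N^*\to0$ and

$$\frac{\delta_L^*}{(\delta_N^*/4)^{2/3}}\to\frac34.$$

In particular, $\delta_L^*/\delta_N^*$ is unbounded.

*Proof:* Write $\delta=\delta_N(\alpha)$, and let $P$ be a positive semidefinite unit-norm minimizer for NLMS. Put

$$m=u^TPu,\qquad V=\|Pu\|^2-m^2.$$

Since $0\preceq P\preceq I$, we have $0\le V\le m$.

Equation (3) reads $\delta=\alpha(2-\alpha)Em^2+2\alpha EV$. We also take the trace of the eigenvector equation $P-T(P)=\delta P$. As $\alpha\ge1$, these relations give

$$Em^2+2EV\le h\delta,\qquad EV\le s\delta,\qquad Em=h\delta\operatorname{tr}P. \tag{21}$$

Test LMS with $W=P+\eta I$, where $\eta>0$. For $u\ne0$,

$$u^TWu=m+\eta,\qquad\|Wu\|^2=(m+\eta)^2+V.$$

Maximizing over all real $a$ gives

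$$\begin{aligned}2a\|Wu\|^2-a^2(u^TWu)^2&\le(m+\eta)^2+2V+\frac{V^2}{(m+\eta)^2}\\&\le(m+\eta)^2+2V+\frac V{4\eta}.\end{aligned}$$

The last step uses $V\le m$ and $(m+\eta)^2\ge4m\eta$. The bound is trivial when $u=0$. Taking expectations and using (21),

$$\delta_L(\mu)\|W\|^2\le h\delta(1+2\eta\operatorname{tr}P)+\eta^2+\frac{s\delta}{4\eta}.$$

Since $\|W\|^2\ge1+2\eta\operatorname{tr}P\ge1$, we obtain

$$\delta_L(\mu)\le h\delta+\eta^2+\frac{s\delta}{4\eta}.$$

The choice $\eta=(s\delta)^{1/3}/2$ proves (19).

Testing (3) with $P=I$ shows that $\delta_N^*\le1/N$. We may therefore take $\alpha=2-(\delta_N^*)^{1/6}$ in (19), and (20) follows.

For (ii), let $L$ be large. With probability $1/(2L^2)$ take

$$x=\big(\pm\sqrt{L-1/4},\ \pm1/2\big)^T,$$

and otherwise take $x=(\pm1,0)^T$. All signs are independent and equally likely. Testing with the projector on the second coordinate gives

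$$\delta_N^*\le4E\,u(2)^2=\frac1{2L^3}. \tag{22}$$

For LMS with $\mu=1$, Lemma 1 allows us to restrict (3) to diagonal $P$. The resulting quadratic form has the matrix

$$\begin{pmatrix}\dfrac12+O(L^{-1})&-\dfrac1{8L}+O(L^{-2})\\[2mm]-\dfrac1{8L}+O(L^{-2})&\dfrac7{32L^2}\end{pmatrix}.$$

Its determinant is $(3/32)L^{-2}(1+O(L^{-1}))$, and its larger eigenvalue is $1/2+O(L^{-1})$. Hence, by (22),

$$\delta_L^*\ge\frac3{16L^2}\big(1+O(L^{-1})\big)\ge\frac34\Big(\frac{\delta_N^*}4\Big)^{2/3}\big(1+O(L^{-1})\big).$$

Together with (20), this proves (ii). ∎

*Remark:* In this example, the rare large inputs carry all the information about the second weight. LMS overshoots on them, and the frequent inputs then remove the error created in the first weight. NLMS with $\alpha<2$ cannot overshoot by a comparable amount.

## CONCLUSION

For Gaussian input, and for the wider symmetric class of Theorem 1, Hsia's white-input factor is the least advantage that NLMS can have over LMS. Optimally tuned NLMS remains at least as fast for independent zero-mean elements of common kurtosis. Under linear mixing, kurtosis 3 is the exact threshold for a reversal that persists in long filters. In general, the advantage of LMS is limited by a sharp two-thirds power law.

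We have not determined whether the factor in (16) can be replaced by one for iid sources with $\gamma<3$. All the results assume independent input vectors and no measurement noise, so they do not compare steady-state misadjustment.
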